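# Each Level Costs One Derivative: Optimal Dimension-free Complexity of Multilevel and Efficient-Set Optimization with Strongly Convex Lower Levels

Claude

*Autonomous unpublished manuscript*

**Abstract**

Optimal evaluation complexity is determined for $K$-level problems with unconstrained followers whose reduced objectives are uniformly strongly convex. Suppose that the objective of level $i$ satisfies Hölder bounds of order $\nu_i$, and let $s=\min_i(\nu_i-i+1)$. If $s>1$, a regularization method started at a feasible point with bounded optimality gap finds an $\varepsilon$-stationary point with $O(\varepsilon^{-s/(s-1)})$ evaluations. No deterministic or randomized algorithm, using derivatives of any order, has a better dimension-independent bound. If $s\le 1$, no such bound is polynomial. For stationarity of a smooth function over the efficient set of arbitrarily many uniformly strongly convex objectives of smoothness $\nu>2$, the optimal bound is $\Theta(\varepsilon^{-(\nu-1)/(\nu-2)})$, even if that function is linear.

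## 1 Introduction

Hierarchical problems arise as soon as one has to choose among the solutions of a multiobjective (MO) problem. A classical way of choosing is to minimize an additional function over the set of efficient (Pareto optimal) points [19]. If the objectives are strongly convex, the efficient points are exactly the minimizers of their weighted sums [12]. The selection problem then has two levels: a leader picks the weights and a follower replies with the minimizer. In a $K$-level problem the leader moves first and $K-1$ followers move in turn, each anticipating the later replies. Substituting those replies into the objective of a level gives its *reduced objective*. The goal is an approximately stationary point of the reduced objective of the leader.

Let us say that a function has smoothness $\nu=p+\beta$ when its $p$-th derivatives are Hölder continuous with exponent $\beta$. For problems with one level, regularized Taylor models reach precision $\varepsilon$ with $O(\varepsilon^{-\nu/(\nu-1)})$ evaluations [1, 4, 5, 11, 14], and this is known to be optimal for integer $\nu$ [3]. Calderón, Diniz-Ehrhardt, and Martínez [2] obtained the same upper bound for constrained MO problems. In their conclusions they suggested that acceptable solutions of an optimization problem over the efficient set might be found at no additional complexity. They also called for a complexity theory of equilibrium, bilevel, and multilevel problems.

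Part of that theory now exists. For two levels, if the leader's objective has a Lipschitz gradient and the follower's is strongly convex with a Lipschitz Hessian, $O(\varepsilon^{-2})$ outer iterations suffice [9]. Up to a logarithm, the same number of gradient evaluations suffices [6]. Roy, So, and Ma [15] obtained the exponent 2 for optimization over the efficient set; see also [7]. A gradient method for more levels is given in [16]. Lower bounds for first-order bilevel methods, with emphasis on the condition number, appear in [8, 10].

These upper bounds ask for one more derivative of the follower than of the leader, because a reply is defined by differentiating the follower's objective. Our question is whether this loss is intrinsic. Taking a hard scalar function as the leader's objective does not answer it, since that says nothing about a smoother leader.

Nor can an arbitrary hard function be moved into the follower with dimension-independent constants. Suppose that the leader minimizes $c^Ty$ and the follower's objective $g$ is strongly convex in $y$, with a bounded Lipschitz Hessian. Then the leader's reduced objective is the uniform limit, as $t\to0$, of the functions $[\min_y(g+tc^Ty)-\min_y g]/t$, which have Lipschitz Hessians. In Hilbert space, some functions with Lipschitz gradient are not limits of this kind [13]. Reduced objectives therefore form a special class, which could conceivably be easier to minimize.

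We prove that they are not easier, and that every level costs exactly one derivative. Assume that the followers are unconstrained, their reduced objectives are uniformly strongly convex, and a feasible initial point with bounded optimality gap is given. Let the objective of level $i$ have smoothness $\nu_i$, with uniform bounds near the feasible points. For fixed $K$, the optimal dimension-independent number of evaluations is

$$\Theta\big(\varepsilon^{-\frac{s}{s-1}}\big),\qquad s=\min_{1\le i\le K}(\nu_i-i+1), \tag{1}$$

provided that $s>1$. If $s\le1$, it grows faster than every power of $1/\varepsilon$. For example, with Lipschitz third derivatives at all levels, the optimal exponents for one, two, and three levels are $4/3$, $3/2$, and $2$, and there is no polynomial bound for four levels. The lower bound covers randomized algorithms that use derivatives of all orders. It needs only $O(\log^2\varepsilon^{-1})$ variables for the leader, one variable for each follower, and a single unknown objective.

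The same loss occurs over the efficient set. For arbitrarily many uniformly strongly convex objectives of smoothness $\nu>2$, and an additional function of smoothness at least $\nu-1$, the optimal exponent is $(\nu-1)/(\nu-2)$. This holds even if the additional function is linear. Up to a logarithmic factor, the lower bound needs only $O(\log^2\varepsilon^{-1})$ objectives. Thus, if "acceptable" means stationary on the efficient set, this problem is strictly harder in the worst case than the nonconvex MO problem of [2].

The upper bound combines the implicit function theorem with standard regularization arguments [2, 5, 11]. The main contribution is the lower bound. As in [3], hidden vectors must be discovered one after another. Here they are arranged on a binary tree, so that the hard function is a sum of small smooth layers at geometrically decreasing scales. A construction in the spirit of Whitney's extension theorem [17, Chapter VI] then realizes any such sum as the reply of a follower whose objective has one more derivative, and this construction can be iterated.

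**Notation**

$\|\cdot\|$ is the Euclidean norm, unless otherwise stated. The $k$-th derivative $D^kh$ is measured in the induced norm.

For $\nu>1$, write $\nu=q+\beta$ with $q$ an integer and $\beta\in(0,1]$. A map $h$ is *$(\nu,L)$-smooth* on a convex set if, on that set, $\|D^kh\|\le L$ for $1\le k\le q$ and $\|D^qh(z)-D^qh(z')\|\le L\|z-z'\|^\beta$. On a unit ball, this implies $(\nu',2L)$-smoothness for $1<\nu'\le\nu$.

Given the feasible set $X$, the slope of $h$ at $x\in X$ is
$$\omega(h,x)=\limsup_{x'\to x,\ x'\in X}\frac{\max\{h(x)-h(x'),0\}}{\|x-x'\|},$$
with value $0$ at isolated points. The point $x$ is *$\varepsilon$-stationary* for $h$ if $\omega(h,x)\le\varepsilon$. If $X=\mathbb R^n$, this means $\|\nabla h(x)\|\le\varepsilon$.

## 2 Main results

Let $s=p+\beta$ with $p\in\{1,2,\dots\}$ and $\beta\in(0,1]$, let $L\ge1$, and let $X\subset\mathbb R^n$ be closed, not necessarily convex. We begin with the problem

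$$\text{Minimize }\ \Phi(x)=\varphi(x,y(x))\ \text{ subject to } x\in X, \tag{2}$$

where $y(x)$ is a branch of solutions of a square system $G(x,y)=0$. We write $z(x)=(x,y(x))$. In (2), the norm of $x$ may be Euclidean or $\ell_1$, and $\|(x,y)\|^2=\|x\|^2+\|y\|^2$.

**Assumption A** The map $y(\cdot)$ is $L$-Lipschitz on $X$. For every $x\in X$, on the open ball with center $z(x)$ and radius $1/L$, the maps $\varphi$ and $G$ are $(s,L)$-smooth and $\|(\partial_yG)^{-1}\|\le L$.

Given $\bar z=(\bar x,\bar y)$ and $\rho>0$, let $\tilde\varphi$ and $\tilde G$ be the Taylor polynomials of order $p$ at $\bar z$. For $x\in X$ with $\|x-\bar x\|\le\rho$, let $\tilde y(x)$ be the solution of

$$\tilde G(x,y)=0,\qquad \|y-\bar y\|\le(L+2)\rho. \tag{3}$$

Our model of $\Phi$ is $M^{\bar z}(x)=\tilde\varphi(x,\tilde y(x))$.

**Algorithm 2.1**

Let $x^0\in X$, $z^0=z(x^0)$, $\varepsilon\in(0,1)$, $\rho>0$, and $\sigma>0$ be given. Set $k\leftarrow0$.

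**Step 1.** Compute the Taylor polynomials at $z^k=(x^k,y^k)$ and define $m(x)=M^{z^k}(x)+\sigma\|x-x^k\|^{p+1}$.

**Step 2.** Find $x\in X$ such that $\|x-x^k\|\le\rho$, $m(x)\le m(x^k)$, and

$$\|x-x^k\|\ge\rho/2\quad\text{or}\quad\omega(m,x)\le\varepsilon/4. \tag{4}$$

**Step 3.** If $\|x-x^k\|<\rho/2$, stop and return $x$.

**Step 4.** Set $z^{k+1}=(x,\tilde y(x))$, $k\leftarrow k+1$, and go to Step 1.

A minimizer of $m$ over $\{x\in X:\|x-x^k\|\le\rho\}$ meets the requirements of Step 2, although global minimization is not required. Each iteration evaluates the problem data at one point, and the system $G=0$ is never solved. We first check that the model is well defined and accurate.

**Theorem 2.1** *Suppose that Assumption A holds. There exist $\bar\rho,\bar C>0$, depending only on $s$ and $L$, with the following property. Let $\rho\le\bar\rho$, $\bar x,x\in X$, $\|x-\bar x\|\le\rho$, and $\|\bar y-y(\bar x)\|\le\rho$. Then (3) has a unique solution, which is continuous in $x$, and*

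$$\|\tilde y(x)-y(x)\|\le\rho,\qquad |M^{\bar z}(x)-\Phi(x)|\le\bar C\rho^{s}. \tag{5}$$

*Moreover, if $\|x-\bar x\|<\rho$,*

$$\omega(\Phi,x)\le\omega(M^{\bar z},x)+\bar C\rho^{s-1}. \tag{6}$$

**Proof** All implicit constants depend only on $s$ and $L$. If $(L+4)\rho<1/L$, the convex set $Z$ defined by $\|x-\bar x\|\le\rho$ and $\|y-\bar y\|\le(L+2)\rho$ lies in the ball of Assumption A centered at $z(\bar x)$. By Taylor's theorem, on $Z$,

$$|\varphi-\tilde\varphi|+\|G-\tilde G\|=O(\rho^s),\qquad \|D\varphi-D\tilde\varphi\|+\|DG-D\tilde G\|=O(\rho^{s-1}). \tag{7}$$

Also, $D\varphi$ and $DG$ are Hölder continuous on $Z$ with exponent $\beta'=\min\{1,s-1\}$.

Let $A=\partial_yG(\bar z)$. For small $\rho$ we have $\|I-A^{-1}\partial_y\tilde G\|\le1/2$ on $Z$, and so $\|(\partial_y\tilde G)^{-1}\|\le2L$. The map $y\mapsto y-A^{-1}\tilde G(x,y)$ is therefore $1/2$-Lipschitz on the ball in (3), which gives uniqueness.

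Now, $\|y(x)-\bar y\|\le(L+1)\rho$. By (7) and $G(z(x))=0$, the map displaces $y(x)$ by an amount $a=O(\rho^s)$. For small $\rho$ we have $2a<\rho$. The closed ball with center $y(x)$ and radius $2a$ is then interior to the ball in (3) and is mapped into itself. Hence $\tilde y(x)$ exists and $\|\tilde y(x)-y(x)\|\le2a$. Together with (7), this proves (5).

Near $x$, both $y(\cdot)$ and $\tilde y(\cdot)$ coincide on their domains with the $C^1$ maps given by the implicit function theorem: the first by continuity, the second by uniqueness. Thus $\Phi$ is locally the restriction of a $C^1$ function whose derivative at $x$ is
$$\partial_x\varphi-\partial_y\varphi\,(\partial_yG)^{-1}\partial_xG,$$
evaluated at $z(x)$. The same holds for $M^{\bar z}$, with $\tilde\varphi$ and $\tilde G$ evaluated at $(x,\tilde y(x))$. The two derivatives differ by $O(\rho^{s-1}+\rho^{s\beta'})=O(\rho^{s-1})$, which gives (6). □

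**Theorem 2.2** *Suppose that Assumption A holds and that $\Phi$ is bounded below on $X$. Choose*

$$\alpha=\frac1{(p+1)2^{p+3}},\qquad \rho=\min\Big\{\bar\rho,\Big(\frac{\alpha\varepsilon}{4\bar C}\Big)^{\frac1{s-1}}\Big\},\qquad \sigma=\frac{\varepsilon}{4(p+1)\rho^p}.$$

*Then Algorithm 2.1 returns an $\varepsilon$-stationary point of $\Phi$ after at most*

$$1+\frac{2(\Phi(x^0)-\inf_X\Phi)}{\alpha\varepsilon\rho}=O\big(\varepsilon^{-\frac s{s-1}}\big) \tag{8}$$

*evaluations.*

**Proof** By (5) and induction, $\|y^k-y(x^k)\|\le\rho$ for all $k$, so Theorem 2.1 applies at every iteration. If iteration $k$ does not stop, the model decreases by at least $\sigma(\rho/2)^{p+1}=\alpha\varepsilon\rho$. By (5),
$$\Phi(x^{k+1})\le\Phi(x^k)-\alpha\varepsilon\rho+2\bar C\rho^s\le\Phi(x^k)-\alpha\varepsilon\rho/2.$$
This gives (8). At the returned point, (4) and (6) yield $\omega(\Phi,x)\le\varepsilon/4+(p+1)\sigma\rho^p+\bar C\rho^{s-1}\le\varepsilon$. □

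We now define the two classes of interest.

A *$K$-level problem* has objectives $f_1,\dots,f_K$, which are functions of $z=(x,y_2,\dots,y_K)$. Put $\phi_K=f_K$. For $i=K,\dots,2$, follower $i$ replies to $(x,y_2,\dots,y_{i-1})$ by minimizing $\phi_i$ over all $y_i$. The function $\phi_{i-1}$ is obtained by substituting the successive replies of followers $i,\dots,K$ into $f_{i-1}$. The leader minimizes $\Phi=\phi_1$ on $X$, and $y(x)$ collects all the replies to $x$. Given $\nu_1,\dots,\nu_K>1$, the class $\mathcal M(\nu_1,\dots,\nu_K;L)$ consists of the problems, of any dimensions, such that:

- (M1) each $f_i$ is of class $C^i$, and $\nabla^2_{y_i}\phi_i\succeq I/L$ everywhere for $i\ge2$;
- (M2) each $f_i$ is $(\nu_i,L)$-smooth on the unit ball centered at $z(x)$, for every $x\in\mathbb R^n$;
- (M3) $\Phi(x^0)-\inf_X\Phi\le L$.

By backward induction and the implicit function theorem, (M1) makes the replies unique and $\phi_i$ of class $C^i$.

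An *efficient-set problem* has objectives $F_1(y),\dots,F_r(y)$ and an additional function $\varphi(y)$. The leader's variable is a vector of weights $\gamma$ in the unit simplex $X$, with the $\ell_1$ norm, as in [15]. We set $y(\gamma)=\operatorname{argmin}_y\sum_i\gamma_iF_i(y)$ and $\Phi(\gamma)=\varphi(y(\gamma))$. The class $\mathcal E(s;L)$ consists of the problems, with any $r$ and any dimension, such that:

- (E1) each $F_i$ is of class $C^2$ and $\nabla^2F_i\succeq I/L$ everywhere;
- (E2) on every unit ball centered at an efficient point, each $F_i$ is $(s+1,L)$-smooth and $\varphi$ is $(s,L)$-smooth.

One evaluation means computing all the objectives and their derivatives at one point.

**Theorem 2.3** *Let $s=\min_i(\nu_i-i+1)>1$. Algorithm 2.1 finds an $\varepsilon$-stationary point of any problem in $\mathcal M(\nu_1,\dots,\nu_K;L)$ with $O(\varepsilon^{-s/(s-1)})$ evaluations, using derivatives of $f_i$ up to order $p+i-1$. For any $s>1$, the same bound holds on $\mathcal E(s;L)$. The constants depend only on $s$, $L$, and, in the first case, $K$.*

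**Proof** We verify Assumption A with a larger constant. Constants and radii in this proof depend only on $s$, $L$, and $K$.

For the multilevel problem, put $G_K=\nabla_{y_K}f_K$. For $i=K-1,\dots,2$, write $w=(y_{i+1},\dots,y_K)$, $A=\partial_wG_{i+1}$, and $B=\partial_{y_i}G_{i+1}$. On the open set where $A$ is defined and invertible, let
$$E_i=\nabla_{y_i}f_i-B^TA^{-T}\nabla_wf_i,\qquad G_i=(E_i,G_{i+1}).$$
We claim that:

1. $G_i$ vanishes at each point of its domain at which $y_i,\dots,y_K$ are the replies to the preceding variables.
2. On balls of a fixed radius centered at the points $z(x)$, the map $G_i$ is defined and $(s+i-2,L_i)$-smooth for some constant $L_i$. Moreover, its Jacobian with respect to $(y_i,\dots,y_K)$ has an inverse bounded by $L_i$.

For $i=K$ this follows from (M1) and (M2). Assume it for $i+1$. Then $A$, $A^{-1}$, $B$, and $\nabla f_i$ are bounded and have smoothness $s+i-2$ on these balls. By the product rule, so does $E_i$.

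Let $w(\cdot)$ be the joint reply of followers $i+1,\dots,K$. Differentiating $G_{i+1}=0$ along its graph gives $\partial_{y_i}w=-A^{-1}B$. Hence $E_i=\nabla_{y_i}\phi_i$ on that graph, which proves the first claim. Differentiating once more,
$$\partial_{y_i}E_i-\partial_wE_i\,A^{-1}B=\nabla^2_{y_i}\phi_i\succeq I/L.$$
The left-hand side is the Schur complement of $A$ in $\partial_{(y_i,w)}G_i$. This Jacobian therefore has a uniformly bounded inverse at $z(x)$. Since $s+i-2>1$, the Jacobian is Hölder continuous, and the inverse remains bounded on a smaller ball of fixed radius. The induction is complete.

Take $\varphi=f_1$ and $G=G_2$; for $K=1$ there is no $G$. The formula $Dy=-(\partial_yG)^{-1}\partial_xG$ shows that $y(\cdot)$ is uniformly Lipschitz on $\mathbb R^n$. Since $G$ involves derivatives of $f_i$ up to order $i-1$, its Taylor polynomial involves those up to order $p+i-1$. Theorem 2.2 applies.

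For the efficient-set problem, take $G(\gamma,y)=\sum_i\gamma_i\nabla F_i(y)$. This map is linear in $\gamma$, so, with the $\ell_1$ norm, its smoothness constants of order $s$ do not depend on $r$. Within distance $1/(2L^2)$ of $z(\gamma)$ we have $\partial_yG\succeq I/(2L)$. Finally, $\|Dy\|\le L^2$ on the simplex, so $\Phi$ varies by at most $2L^3$. Theorem 2.2 applies again. □

The rest of this section shows that these bounds cannot be improved. An algorithm is given $X$ and the feasible point $z(x^0)$, may use randomness, and has unlimited computing power. At each evaluation it receives the germs of all the objectives at the chosen point, and in particular all their derivatives.

Fix $s>1$ and an integer $Q\ge s+1$, and put
$$\delta_j=2^{-j/s},\qquad j=0,1,2,\dots$$
From now on, $C$ denotes constants that depend only on $s$ and $Q$. Let $\nu\in\{s,s+1,\dots\}$ with $\nu\le Q$. We say that $C^\infty$ functions $S_0=0,S_1,\dots,S_J=S$ form a *resolution of $S$ of order $\nu$ and size $A$* if, everywhere and for all $1\le j\le J$ and $0\le k\le Q$,

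$$\|D^k(S_j-S_{j-1})\|\le A\,\delta_j^{\nu-k} \tag{9}$$

and

$$\|D^kS_j\|\le A\max\{1,\delta_j^{\nu-k}\}. \tag{10}$$

By summing a geometric series, (9) implies (10), with $CA$ in place of $A$, for every $k\ne\nu$. Only $k=\nu$ needs a separate check.

A function with such a resolution is $(\nu,CA)$-smooth. For integer $\nu$, this is (10). For $\nu=q+\beta$ with $0<\beta<1$, it follows from
$$\|D^qS(x)-D^qS(x')\|\le A\sum_j\min\{2\delta_j^\beta,\ \delta_j^{\beta-1}\|x-x'\|\}\le CA\|x-x'\|^\beta .$$

The next theorem turns a function with a resolution into the reply of a smoother follower. Fix a $C^\infty$ function $\chi$ that equals $1$ on $[-2,2]$ and vanishes outside $[-3,3]$.

**Theorem 2.4** *There exists $A_0>0$, depending only on $s$ and $Q$, with the following property. Let $S$ have a resolution of order $\nu\le Q-1$ and size $A\le A_0$. For $t\in\mathbb R$, define*

$$\Psi_j(x,t)=\frac12\sum_{i=1}^j\chi\Big(\frac{t-S_{i-1}(x)}{\delta_i}\Big)\Big[(t-S_i(x))^2-(t-S_{i-1}(x))^2\Big]. \tag{11}$$

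*Then $\Psi_0,\dots,\Psi_J$ form a resolution of $\Psi=\Psi_J$ of order $\nu+1$ and size $CA$. Moreover, $\|D^2\Psi\|\le1/2$ and*

$$\tfrac12t^2+\Psi(x,t)=\tfrac12(t-S(x))^2\quad\text{whenever } |t-S(x)|\le\delta_J. \tag{12}$$

*In particular, $S(x)$ is the unique minimizer of $t\mapsto t^2/2+\Psi(x,t)$.*

**Proof** Write $I_i=S_i-S_{i-1}$ and $\tau_i=(t-S_{i-1})/\delta_i$. The $i$-th term of (11) is
$$\tfrac12\chi(\tau_i)I_i^2-\delta_i\,\tau_i\chi(\tau_i)\,I_i .$$
If $A\le1$, (10) gives $\|D^k\tau_i\|\le C\delta_i^{-k}$ for $k\ge1$. Since $\chi$ has compact support, the $k$-th derivatives of $\chi(\tau_i)$ and $\tau_i\chi(\tau_i)$ are bounded by $C\delta_i^{-k}$ for $k\ge0$. By (9), the product rule, and $2\nu\ge\nu+1$, the $k$-th derivative of the $i$-th term is bounded by $CA\delta_i^{\nu+1-k}$. This is (9) for $\Psi$.

For small $A_0$, (9) gives $|S-S_{i-1}|\le\delta_i/2$ for all $i$. Fix a point $(x,t)$ and put $a=|t-S(x)|$. Near this point, $\chi(\tau_i)\equiv1$ if $a\le\delta_i$, and $\chi(\tau_i)\equiv0$ if $a\ge4\delta_i$. If $a\le\delta_J$, the sum (11) telescopes and (12) follows.

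It remains to prove (10) for $k=\nu+1$ when $\nu$ is an integer, in which case $k\ge3$. Fix $j$. Let $l$ be the largest $i\in\{1,\dots,j\}$ with $a\le\delta_i$, or $l=0$ if there is none. Near the point, $\Psi_j$ equals
$$\tfrac12(t-S_l)^2-\tfrac12t^2 \tag{13}$$
plus terms of (11) with $a/4<\delta_i<a$. There are at most $2s+1$ such terms, and each has $k$-th derivative bounded by $CA$.

If $l=0$, (13) vanishes. Otherwise, $|t-S_l|\le2\delta_l$ at the point, and we expand $D^k(t-S_l)^2$ by the product rule. The terms $(t-S_l)D^kS_l$ are bounded by $2\delta_l\cdot A/\delta_l$. Each other term is a product of two derivatives of $t-S_l$, of orders between $1$ and $\nu$, at least one of them of order at least $2$. By (10), it is bounded by $CA$. Since $D^kt^2=0$, (10) is proved.

Finally, $2<\nu+1$, so $\|D^2\Psi\|\le CA\le1/2$ for small $A_0$. The last assertion follows from strong convexity and (12). □

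We call $\Psi$ the *lift* of $S$. By (11), the germs of $\Psi_1,\dots,\Psi_J$ at $(x,t)$ are determined by those of $S_1,\dots,S_J$ at $x$.

We now construct a hard function that has a resolution. Given $J\ge1$, put
$$d=2J+3,\qquad n=2Jd,\qquad T=2^{J+1}-2,\qquad \eta=\delta_J^{s-1}.$$
Note that $2^J=\eta^{-s/(s-1)}$. Let $U$ be a maximal subset of the closed unit ball of $\mathbb R^d$ with pairwise distances larger than $1/2$. Comparing volumes gives $|U|\ge2^d$.

We use three radial $C^\infty$ functions on $\mathbb R^d$, all nondecreasing in $\|w\|$:

- $\varrho(w)=\sqrt{1+\|w\|^2}$;
- $\psi$, which equals $0$ for $\|w\|\le1/12$ and $1$ for $\|w\|\ge1/6$;
- $\xi$, which equals $0$ near the origin and $1$ for $\|w\|\ge1/4$, and satisfies $\|\nabla\xi(w)\|\ge2$ for $1/12\le\|w\|\le1/6$.

Their radial profiles are fixed. Their derivatives of positive order are then bounded independently of $d$, as one sees by restricting to two-dimensional subspaces.

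Split $x\in\mathbb R^n$ into blocks $x_{j,b}\in\mathbb R^d$, where $1\le j\le J$ and $b\in\{0,1\}$. To each of the $T$ nonempty binary words $v$ of length $|v|\le J$, attach a hidden point $u_v\in U$. If $v$ has length $j$ and last letter $b$, we call $x_{j,b}$ the *block of $v$* and define
$$w_v=\frac{x_{j,b}}{\delta_j}-u_v,\qquad\psi_v=\psi(w_v),\qquad\xi_v=\delta_j\,\xi(w_v),\qquad h_v=\delta_j\big[1+\varrho(w_v)-\varrho(w_v+u_v)\big].$$
Since $\varrho$ is $1$-Lipschitz, $0\le h_v\le2\delta_j$. For the empty word, $h_\emptyset=0$. We say that $x$ *touches* $v$ if $\|w_v\|\le1/4$.

Let $H_J=2\delta_J$ and $H_j=2H_{j+1}+4\delta_j$ for $j<J$. Define $V_v=h_v$ if $|v|=J$ and, if $|v|=j<J$,

$$V_v=\xi_{v1}+(1-\psi_{v1})h_v+\psi_{v1}\Big[2\delta_j+\xi_{v0}+(1-\psi_{v0})V_{v1}+\psi_{v0}\,(H_{j+1}+V_{v0})\Big], \tag{14}$$

where $v0$ and $v1$ are the one-letter extensions of $v$. By induction, $0\le V_v\le H_{|v|}$. Finally, let

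$$R=\sum_{j,b}\delta_j\,\varrho(x_{j,b}/\delta_j),\qquad R_0=\sum_{j,b}\varrho(x_{j,b}),\qquad \Gamma=\eta\,(V_\emptyset+R). \tag{15}$$

The term $R$ attracts every block to the origin, and adding $h_v$ redirects the block of $v$ towards $\delta_ju_v$. Under (14), descent first finds $u_{v0}$, then $u_{v1}$, and only then sees $h_v$. Completed subtrees are switched off, which keeps the contribution of each scale small.

**Theorem 2.5** *For every choice of the hidden points:*

*(a) $\Gamma=\eta R_0+S$, where $S$ has a resolution $S_0,\dots,S_J$ of order $s$ and size $C$. The derivatives of $\eta R_0$ of orders $1,\dots,Q$ are bounded by $C$, and $\Gamma(0)-\inf\Gamma\le C$.*

*(b) If $x$ does not touch the one-letter word $1$, then $\|\nabla\Gamma(x)\|\ge\eta/7$.*

*(c) For all $x$, $\nabla\Gamma(x)^Tx\ge-c_0\|\nabla\Gamma(x)\|$, where $c_0=(8\sum_{j\ge1}\delta_j^2)^{1/2}$.*

**Proof** Since $s>1$, the numbers $2^i\delta_i$ increase geometrically. Therefore,

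$$\eta H_j\le4\eta\sum_{i=j}^J2^{i-j}\delta_i\le C\eta\,2^{J-j}\delta_J=C\delta_j^s. \tag{16}$$

As $R$ is minimal at $0$, we get $\Gamma(0)-\inf\Gamma\le\eta H_0\le C$. The derivatives of $\eta R_0$ are bounded by $C\eta J\le C$.

Write (14) as $V_v=c_v+\pi_{v0}V_{v0}+\pi_{v1}V_{v1}$, where
$$\pi_{v0}=\psi_{v1}\psi_{v0},\qquad \pi_{v1}=\psi_{v1}(1-\psi_{v0}),$$
$$c_v=\xi_{v1}+(1-\psi_{v1})h_v+\psi_{v1}(2\delta_j+\xi_{v0}+\psi_{v0}H_{j+1}).$$
Put $c_v=h_v$ if $|v|=J$. Let $P_v$ be the product of the $\pi_{v'}$ over the nonempty prefixes $v'$ of $v$, including $v$ itself. Then

$$V_\emptyset=\sum_{j=0}^JW_j,\qquad W_j=\sum_{|v|=j}P_v\,c_v. \tag{17}$$

Let $\partial$ denote differentiation along a unit vector, and let $e_i$ be the norm of the part of that vector in the blocks $x_{i,0},x_{i,1}$. Put
$$\theta_j=\sum_{i=1}^{\min\{j+1,J\}}\frac{\delta_j}{\delta_i}\,e_i .$$
By Young's convolution inequality, $\sum_j\theta_j^2\le C\sum_ie_i^2=C$.

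For $|v|=i$ we have $|\partial^k\pi_v|\le C(e_i/\delta_i)^k$. For $|v|=j$, expand $\partial^kP_v$ by the product rule, with $k_i$ derivatives falling on the prefix of length $i$. Take absolute values and sum over the letters of $v$, from the last to the first. A position with $k_i=0$ contributes a factor at most $1$, because $\pi_{v'0}+\pi_{v'1}\le1$. Each of the at most $k$ other positions contributes at most $C(e_i/\delta_i)^{k_i}$. By the multinomial theorem,
$$\sum_{|v|=j}|\partial^kP_v|\le C(\theta_j/\delta_j)^k .$$
The formula for $c_v$ gives $|\partial^kc_v|\le CH_j(\theta_j/\delta_j)^k$. So, by (16),

$$|\partial^k(\eta W_j)|\le C\,\theta_j^k\,\delta_j^{s-k}. \tag{18}$$

Next, the function $\zeta(w)=\sqrt{1+\|w\|^2}-\sqrt{2^{2/s}+\|w\|^2}$ is bounded, together with its derivatives. By telescoping, $R-R_0=\sum_{i=1}^JN_i$, where
$$N_i=\sum_{j\ge i}\sum_b\delta_i\,\zeta(x_{j,b}/\delta_i).$$
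Hence,

$$\|D^k(\eta N_i)\|\le Ca_i\,\delta_i^{s-k},\qquad a_i=(J-i+1)(\delta_J/\delta_i)^{s-1},\qquad\sum_ia_i\le C. \tag{19}$$

For $j\ge1$, define $S_j=\eta\big(W_0+\sum_{i=1}^j(W_i+N_i)\big)$. By polarization, (18) and (19) give (9). If $k=s$ is an integer, then $k\ge2$ and $|\partial^kS_j|\le C\sum_i\theta_i^k+C\sum_ia_i\le C$. This gives (10) and proves (a).

Let us prove (b). Call a word $v$ *near* if $\|w_v\|<1/12$, *far* if $\|w_v\|>1/6$, and *intermediate* otherwise. We walk down the tree from the empty word. At the current word $v$, suppose that $|v|<J$, $v1$ is far, and $v0$ is not intermediate. Then we move to $v0$ if it is far, and to $v1$ if $v0$ is near. In any other situation we stop.

Every nonempty word visited is far. By (14), at each visited word $v$ and in a neighborhood of $x$,
$$V_\emptyset=V_v+\text{constant}+\sum\xi_{v'},$$
where $v'$ runs over the nonempty prefixes of $v$ and their siblings. These words have distinct blocks. The walk stops in one of two cases.

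*Case 1: $|v|=J$, or $v1$ is near.* By hypothesis, $v$ is not empty. Locally, $V_v$ is $h_v$ or $\xi_{v1}+h_v$. The gradient of $V_\emptyset+R$ with respect to the block of $v$ is therefore $\nabla\xi(w_v)+\nabla\varrho(w_v)$. Both vectors are nonnegative multiples of $w_v$, and $\|w_v\|>1/6$. So the norm is at least $1/\sqrt{37}>1/7$.

*Case 2: $v1$ is intermediate, or $v1$ is far and $v0$ is intermediate.* Let $v'$ be that intermediate word. Its block enters $V_v$ only through $\xi_{v'}$, $\psi_{v'}$, and $h_{v'}$. With $w=w_{v'}$, the gradient of $V_\emptyset+R$ with respect to this block is
$$\nabla\xi(w)+a\nabla\psi(w)+\big[\mu\nabla\varrho(w)+(1-\mu)\nabla\varrho(w+u_{v'})\big],$$
where $\mu\in[0,1]$ is the coefficient of $h_{v'}$ in $V_v$. Here $a\ge0$, by (14) and the inequalities $h_v\le2\delta_{|v|}$ and $V_{v1}\le H_{|v|+1}$. The first two terms are nonnegative multiples of $w$, so their sum has norm at least $2$. The bracket has norm at most $1$. The gradient thus has norm at least $1$, and (b) follows.

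For (c), consider a block with $\|x_{j,b}\|>2\delta_j$. No word with this block is touched. By (17) and $\sum_{|v|=j}P_v\le1$, the gradient of $V_\emptyset+R$ with respect to the block is a convex combination of vectors $\nabla\varrho(x_{j,b}/\delta_j-u)$ with $\|u\|\le1$. Each of them has nonnegative inner product with $x_{j,b}$. The remaining blocks form a vector of norm at most $c_0$, and the Cauchy–Schwarz inequality gives (c). □

Thus a point with small gradient must touch the word $1$. We show next, by the sequential discovery argument of [3], that this takes many evaluations.

**Theorem 2.6** *Let the hidden points be independent and uniformly distributed on $U$. Suppose that points $x^1,\dots,x^T\in\mathbb R^n$ are generated one at a time, each depending only on an independent random seed and on the germs of $S_1,\dots,S_J$ at the previous points. Then, with probability at least $1/2$, none of them touches the word $1$.*

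**Proof** List the nonempty words as $v^{(1)},\dots,v^{(T)}$ in postorder: first the subtree of $v0$, then the subtree of $v1$, then $v$. The last word is $1$.

For $i\ge2$, the coefficient of $h_{v^{(i)}}$ in (17) contains the factor $1-\psi_{v^{(i-1)}}$. Indeed, let $v=v^{(i)}$. If $|v|<J$, its predecessor is $v1$ and the coefficient is $P_v(1-\psi_{v1})$. If $|v|=J$, write $v=v'10\cdots0$, possibly with no final zeros. Its predecessor is $v'0$, and its coefficient $P_v$ contains $\pi_{v'1}=\psi_{v'1}(1-\psi_{v'0})$.

Define the $k$-th truncations of $S_1,\dots,S_J$ by replacing $\psi_v$ with $1$ and $\xi_v$ with $\delta_{|v|}$ for $v=v^{(k)},\dots,v^{(T)}$. By the previous paragraph, the truncations depend only on the first $k$ hidden points. They agree with the original functions near any point that touches none of $v^{(k)},\dots,v^{(T)}$.

Run the procedure with the answer at $x^k$ taken from the $k$-th truncations, extending the procedure arbitrarily if the answers are inconsistent. In this run, $x^k$ depends only on the seed and the first $k-1$ hidden points. A closed ball of radius $1/4$ contains at most one element of $U$. So, for $i\ge k$, the point $x^k$ touches $v^{(i)}$ with probability at most $1/|U|$.

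With probability at least $1-T^2/2^d\ge1/2$, none of these events occurs. In that case the modified run coincides with the true one, by induction on $k$, and $v^{(T)}$ is never touched. □

We can now prove the main results.

**Theorem 2.7** *Let $L\ge4$ and $s>1$, and suppose that $\nu_\ell\le s+\ell-1$ for some level $\ell$. There exists $c>0$, depending only on $s,K,\nu_1,\dots,\nu_K$, such that the following holds for all sufficiently small $\varepsilon$. Every algorithm that uses at most $c\,\varepsilon^{-s/(s-1)}$ evaluations fails, with probability at least $1/2$, to return an $\varepsilon$-stationary point of some problem in $\mathcal M(\nu_1,\dots,\nu_K;L)$.*

*In this problem, $X=\mathbb R^n$ with $n=O(\log^2\varepsilon^{-1})$, each follower has one variable, and all the objectives are $C^\infty$. All objectives other than $f_\ell$ may be disclosed in advance.*

**Proof** Take $Q\ge\max\{s+K,\nu_1+1\}$ and a small constant $\kappa>0$. With $S$ from Theorem 2.5, let $S^{(1)}=\kappa S$. For $2\le i\le\ell$, let $S^{(i)}(x,y_2,\dots,y_i)$ be the lift of $S^{(i-1)}$. By Theorem 2.4, $S^{(i)}$ has a resolution of order $s+i-1$ and size $C\kappa$.

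Put $b_1=\kappa\eta R_0(x)$ and $b_i=y_i^2/2$ for $i\ge2$, and define
$$f_i=b_i+y_{i+1}\quad(i<\ell),\qquad f_\ell=b_\ell+S^{(\ell)},\qquad f_i=b_i\quad(i>\ell).$$
By Theorem 2.4 and backward induction, $\phi_i=b_i+S^{(i)}$ for $i\le\ell$, and follower $i$ replies $y_i=S^{(i-1)}$ for $2\le i\le\ell$. The later followers reply $0$. Consequently,
$$\Phi=b_1+S^{(1)}=\kappa\Gamma .$$

The reduced objectives of the followers are $1/2$-strongly convex, so (M1) holds. Choose $\kappa$, independently of $J$, so small that all replies have absolute value at most $1/2$ and that, on unit balls, $S^{(\ell)}$ is $(\nu_\ell,1/2)$-smooth and $b_1$ is $(\nu_1,1/2)$-smooth. Then (M2) holds. By Theorem 2.5(a), (M3) also holds for $x^0=0$ and small $\kappa$.

The germs of the objectives at any point $(x,y)$, and the exact replies $y(x)$, are determined by the germs of $S_1,\dots,S_J$ at $x$. Suppose that an algorithm uses at most $T-2$ evaluations. Counting its initial point and its output as two more points, Theorem 2.6 applies. By Theorem 2.5(b), with probability at least $1/2$ the output satisfies $\|\nabla\Phi\|\ge\kappa\eta/7$. By averaging, this also holds for some fixed choice of the hidden points.

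Let $J$ be the largest integer for which $\kappa\eta/7>\varepsilon$. Then $J=O(\log\varepsilon^{-1})$ and, for small $\varepsilon$,
$$T-2\ge2^J=\eta^{-s/(s-1)}\ge c\,\varepsilon^{-s/(s-1)}.\qquad\square$$

**Theorem 2.8** *Let $L\ge4$ and $s>1$. There exists $c>0$, depending only on $s$, such that the following holds for all sufficiently small $\varepsilon$. Every algorithm that uses at most $c\,\varepsilon^{-s/(s-1)}$ evaluations fails, with probability at least $1/2$, to return $\varepsilon$-stationary weights for some problem in $\mathcal E(s;L)$ with linear $\varphi$.*

*With $c\,(\varepsilon\log^s\varepsilon^{-1})^{-s/(s-1)}$ evaluations, the same holds for problems that have $O(\log^2\varepsilon^{-1})$ objectives and variables.*

**Proof** Let $a_1,\dots,a_r\in\mathbb R^n$ have a convex hull that contains the ball with center $0$ and radius $c_0+1$, and put $\lambda=1/\max_i\|a_i\|\le1$. We use two choices.

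- For the first statement, take a sufficiently fine finite subset of the sphere of radius $2(c_0+1)$. Then $\lambda$ is a constant.
- For the second, take the $2n$ signed coordinate vectors multiplied by $(c_0+1)\sqrt n$. Then $1/\lambda\le CJ$.

In both cases, the function $\chi(\lambda\|x\|)\,\eta R_0(x)$ and its derivatives up to order $Q$ are bounded by $C\eta J^2\le C$. Add it to $S_1,\dots,S_J$ and multiply by $\kappa\lambda^{s-1}$, where $\kappa$ is a small constant. This gives a resolution, of order $s$ and size $C\kappa\lambda^{s-1}$, of a function $\hat S$ that equals $\kappa\lambda^{s-1}\Gamma$ for $\|x\|\le2/\lambda$.

Let $\Psi$ be the lift of $\hat S$. For $y=(x,t)\in\mathbb R^{n+1}$, define
$$F_i(x,t)=\tfrac12\|x-\lambda a_i\|^2+\tfrac12t^2+\lambda^2\Psi(x/\lambda,t/\lambda),\qquad\varphi(x,t)=t .$$
The rescaling of $\Psi$ multiplies its bounds of orders at most $s+1$ by at most $\lambda^{1-s}$. For small $\kappa$, the last term of $F_i$ is therefore $(s+1,1/2)$-smooth, and (E1) holds.

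Given weights $\gamma$, put $a=\sum_i\gamma_ia_i$. By (12), near the point $(\lambda a,\lambda\hat S(a))$,
$$\sum_i\gamma_iF_i(x,t)=\tfrac12\|x-\lambda a\|^2+\tfrac12\big(t-\lambda\hat S(x/\lambda)\big)^2+\text{constant}.$$
By convexity, this point is $y(\gamma)$. Hence,
$$\Phi(\gamma)=\kappa\lambda^s\,\Gamma(a).$$
Since $\|\lambda a\|\le1$, $\|\lambda a_i\|\le1$, and $|\hat S|\le1/2$ for small $\kappa$, (E2) holds with $L=4$.

Suppose that $a$ does not touch the word $1$, and let $g=\nabla\Gamma(a)$. There are weights $\gamma'$ with $\sum_i\gamma'_ia_i=-(c_0+1)g/\|g\|$. By Theorem 2.5(b) and (c), the derivative of $\Phi$ at $\gamma$ in the direction $\gamma'-\gamma$ is
$$-\kappa\lambda^s\big((c_0+1)\|g\|+g^Ta\big)\le-\kappa\lambda^s\eta/7 .$$
Since $\|\gamma'-\gamma\|_1\le2$, we obtain $\omega(\Phi,\gamma)\ge\kappa\lambda^s\eta/14$.

An evaluation at $(x,t)$ is determined by the germs of $S_1,\dots,S_J$ at $x/\lambda$, and $y(\gamma)$ is determined by their germs at $a$. Fix any initial weights. As in the previous proof, Theorem 2.6 shows that $T-2$ evaluations do not suffice if $\kappa\lambda^s\eta/14>\varepsilon$. Taking the largest such $J$ gives the first statement for the first choice of the $a_i$, and the second statement for the second choice. □

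Define the *complexity* of a class as the least number of evaluations with which some algorithm returns an $\varepsilon$-stationary point, with probability larger than $1/2$, on every problem of the class.

**Corollary 2.1** *Fix $L\ge4$, $K$, and $\nu_1,\dots,\nu_K>1$, and let $s_*=\min_i(\nu_i-i+1)$. As $\varepsilon\to0$, the complexity of $\mathcal M(\nu_1,\dots,\nu_K;L)$ is $\Theta(\varepsilon^{-s_*/(s_*-1)})$ if $s_*>1$, and exceeds every power of $1/\varepsilon$ if $s_*\le1$. For $\nu>2$, the complexity of $\mathcal E(\nu-1;L)$ is $\Theta(\varepsilon^{-(\nu-1)/(\nu-2)})$.*

**Proof** Combine Theorems 2.3, 2.7, and 2.8. If $s_*\le1$, Theorem 2.7 applies for every $s>1$, and $s/(s-1)\to\infty$ as $s\to1$. □

## 3 Conclusions

With unconstrained, uniformly strongly convex followers, the complexity theory of high-order regularization extends to any fixed number of levels, and its exponent is given by (1). An objective at level $i$ is as difficult as a single-level objective with $i-1$ fewer derivatives. The proofs show that this remains true if exact replies are supplied at every evaluated decision of the leader. The loss is therefore not caused by solving the lower levels inaccurately.

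Theorem 2.2 also covers a leader whose followers play a Nash game, provided that their first-order conditions and the leader's objective satisfy Assumption A. Since one follower is a special case, payoffs of smoothness $s+1$ again give the optimal exponent $s/(s-1)$. At the other extreme, Theorem 2.7 with $K=1$, applied to identical objectives, shows that the MO bound of [2] is optimal for every $p\ge1$ and $\beta\in(0,1]$.

The results count evaluations and not the work spent on subproblems. Algorithm 2.1 needs the smoothness constants, and we have not optimized the dependence on $L$ or $K$. On bounded sets of fixed dimension, smaller exponents are possible in scalar optimization [18], and the exact exponent for the efficient set of a fixed number of objectives is not determined here. Followers with inequality constraints, whose replies need not be differentiable, are also outside the scope of these results.

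## References

[1] E. G. Birgin, J. L. Gardenghi, J. M. Martínez, S. A. Santos, and Ph. L. Toint, *Worst-case evaluation complexity for unconstrained nonlinear optimization using high-order regularized models*, Math. Program. 163 (2017), pp. 359–368.

[2] L. Calderón, M. A. Diniz-Ehrhardt, and J. M. Martínez, *On high-order model regularization for multiobjective optimization*, Optim. Methods Softw. 37 (2022), pp. 175–191.

[3] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, *Lower bounds for finding stationary points I*, Math. Program. 184 (2020), pp. 71–120.

[4] C. Cartis, N. I. M. Gould, and Ph. L. Toint, *Universal regularization methods: varying the power, the smoothness and the accuracy*, SIAM J. Optim. 29 (2019), pp. 595–615.

[5] C. Cartis, N. I. M. Gould, and Ph. L. Toint, *Evaluation Complexity of Algorithms for Nonconvex Optimization: Theory, Computation and Perspectives*, SIAM, Philadelphia, 2022.

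[6] L. Chen, Y. Ma, and J. Zhang, *Near-optimal nonconvex-strongly-convex bilevel optimization with fully first-order oracles*, J. Mach. Learn. Res. 26 (2025).

[7] L. Chen, Q. Xiao, E. H. Fukuda, X. Chen, K. Yuan, and T. Chen, *Efficient first-order optimization on the Pareto set for multi-objective learning under preference guidance*, arXiv:2504.02854, 2025.

[8] L. Chen and J. Zhang, *On the condition number dependency in bilevel optimization*, preprint, 2025.

[9] S. Ghadimi and M. Wang, *Approximation methods for bilevel programming*, arXiv:1802.02246, 2018.

[10] K. Ji, *Lower complexity bounds for nonconvex-strongly-convex bilevel optimization with first-order oracles*, preprint, 2025.

[11] J. M. Martínez, *On high-order model regularization for constrained optimization*, SIAM J. Optim. 27 (2017), pp. 2447–2458.

[12] K. M. Miettinen, *Nonlinear Multiobjective Optimization*, Kluwer Academic Publishers, Boston, 1999.

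[13] A. S. Nemirovskii and S. M. Semenov, *On polynomial approximation of functions on Hilbert space*, Math. USSR Sbornik 21 (1973), pp. 255–277.

[14] Y. Nesterov and B. T. Polyak, *Cubic regularization of Newton method and its global performance*, Math. Program. 108 (2006), pp. 177–205.

[15] A. Roy, G. So, and Y.-A. Ma, *Optimization on Pareto sets: on a theory of multi-objective optimization*, arXiv:2308.02145, 2023.

[16] R. Sato, M. Tanaka, and A. Takeda, *A gradient method for multilevel optimization*, Advances in Neural Information Processing Systems 34, 2021.

[17] E. M. Stein, *Singular Integrals and Differentiability Properties of Functions*, Princeton University Press, Princeton, 1970.

[18] S. A. Vavasis, *Black-box complexity of local minimization*, SIAM J. Optim. 3 (1993), pp. 60–80.

[19] Y. Yamamoto, *Optimization over the efficient set: overview*, J. Global Optim. 22 (2002), pp. 285–317.
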